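\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage{indentfirst}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textit{#1.} }{\ \ $\square$\medskip}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\large How Many Adjacent Games Reveal the Sign of Strategic Interaction\\ When Types Are Correlated?}\bigskip

Abstract
\end{center}

With two players and correlated private types, \citet{dPT2020} recover the sign of the interaction effect from pairs of games that share one of several equilibria. We ask how many such games are needed when there are more players. Clusters of $k$ games distinguish two sign structures if and only if a parity condition holds on some set of at most $k$ players, and in that case one moment suffices. With three players who all interact, no finite cluster size distinguishes complements from substitutes, although the equilibria themselves always do. On a known connected network of five or more players, pairs achieve whatever any finite size can. For $n\geq 5$ players who respond to the number of active opponents, we also find the exact amount of dependence between types up to which the sign is identified. Up to that bound a sum of covariances reveals the sign, and beyond it even infinite clusters fail.

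\section{Introduction}

Whether actions are strategic complements or substitutes is often the first thing a researcher wants to learn about a discrete game. Retailers may avoid each other's locations, as in \citet{Seim}, while radio stations may want their commercials to coincide, as in \citet{Sweeting}. Multiple equilibria help to answer this question, because they move a player's opponents without moving her payoffs. \citet{dPT2012} showed that when private types are independent, the sign of a covariance between actions is the sign of the interaction effect. This holds for any number of players and needs no excluded covariates.

Correlated types confound that covariance. \citet{dPT2020} therefore compare players in \emph{adjacent} games, which have independent types but related equilibrium selection. The cross-game covariance detects multiplicity, and with two players it again has the sign of the interaction effect. They observe the same pattern in a numerical example with three players, and note that they have no analytical result for it.

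A cluster of adjacent games need not be a pair, and larger clusters reveal higher moments of the equilibrium selection. So there is a broader question than whether one covariance has the right sign. How large must the clusters be before \emph{any} procedure can tell two sign structures apart?

In the first part of the paper we answer this question exactly, for all directed networks in which no two players affect each other with opposite signs. The signs restrict the directions in which choice probabilities can move between equilibria. Say that a set of players separates two structures if the product of their directions is always positive under one and always negative under the other. The required cluster size is the size of the smallest separating set, and it is infinite if there is none (Proposition \ref{pn:main}). Every positive even number occurs. Sufficiency comes from a moment of higher order that extends the cross-game covariance. Necessity is the substantial part, because it requires two games that satisfy single crossing and produce exactly the same distribution of all the actions in a cluster.

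The result shows that the two-player conclusion does not extend to three players. For every $k$ there is a game of substitutes whose clusters of size $k$ are distributed exactly like those of a game of complements. In both games the actions can even be independent within each selected equilibrium.

In the second part we describe two settings where pairs are as good as any finite cluster. If the network is known, undirected and connected and has at least five players, then two sign structures that can be distinguished at some finite size are distinguished by one cross-game covariance (Proposition \ref{pn:network}). If $n\geq5$ players all respond to the number of active opponents, then the common sign of their responses is identified exactly when the bivariate copula densities are known to vary by a factor of at most $\Lambda_n$ (Proposition \ref{pn:bound}). Here $\Lambda_n=n/(n-2)$ for even $n$ and $\Lambda_n=\sqrt{(n+1)/(n-3)}$ for odd $n$. So the sign test of \citet{dPT2012}, when summed over players and computed across games, tolerates as much dependence as any test can.

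Section 2 characterizes the required cluster size and relates the argument to earlier work. Section 3 treats known networks and bounded dependence. Each of them ends with examples.

\bigskip

\noindent\textbf{Notation}. We write $\#A$ for the cardinality of a set and $C(\cdot,\cdot)$ for covariance. A \emph{pattern} is a vector $\sigma\in\{-1,1\}^n$, and $\sigma_J\equiv\prod_{i\in J}\sigma_i$. Observed states are held fixed throughout and are suppressed.

\section{Identification of Signs from Clusters of Games}

\subsection{The model}

Each player $i\in\cI\equiv\{1,\dots,n\}$ privately observes a type $\epsilon_i\in\mathbb{R}$ and chooses $D_i\in\{0,1\}$. Action $0$ pays zero, and action $1$ pays
\[
\sum\nolimits_{j\neq i}\delta_{ij}D_j+\epsilon_i .
\]
Intercepts are absorbed in the types. An \emph{interaction structure} is a matrix $\delta$ with zero diagonal and $\delta_{ij}\delta_{ji}\geq0$ for all $i,j$.\footnote{Lemma \ref{lm:pattern} and Proposition \ref{pn:parity} use only that the payoff of $i$ is monotone in each $D_j$ in the direction of $\delta_{ij}$, and constant in $D_j$ when $\delta_{ij}=0$. Proposition \ref{pn:main} therefore also holds for this larger class of payoffs.} If each opponent $j$ plays $D_j=1\{\epsilon_j\geq t_j\}$, the interim payoff from action $1$ is
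\[
U_i(\varepsilon;t)\equiv\varepsilon+\sum\nolimits_{j}\delta_{ij}\Pr\{\epsilon_j\geq t_j\mid\epsilon_i=\varepsilon\}.
\]
An \emph{equilibrium} is a vector $t\in\mathbb{R}^n$ such that, for every $i$, $U_i(\varepsilon;t)\geq0$ if and only if $\varepsilon\geq t_i$. Its choice probabilities are $p_i(t)\equiv\Pr\{\epsilon_i\geq t_i\}$.

\begin{assumption}\label{as:density}
The type vector has a bounded and strictly positive density on $\mathbb{R}^n$.
\end{assumption}

\begin{assumption}\label{as:sc}
For all $i$, all $t\in[-\infty,\infty]^n$ and all $\varepsilon<\bar\varepsilon$, $U_i(\varepsilon;t)\geq(>)\,0$ implies $U_i(\bar\varepsilon;t)\geq(>)\,0$.
\end{assumption}

\begin{assumption}\label{as:cluster}
All games in a cluster play the same equilibrium $T$, whose distribution has finite support. Type vectors are i.i.d.\ across games and independent of $T$.
\end{assumption}

\begin{assumption}\label{as:mult}
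The support of $T$ contains two equilibria that differ in every player's threshold.
\end{assumption}

Assumption \ref{as:sc} is the single-crossing condition of \citet{Athey}. Assumption \ref{as:cluster} is the same-equilibrium form of adjacency in Example 2 of \citet{dPT2020}. Our negative results carry over to their weaker forms of adjacency, which contain it as a special case. Assumption \ref{as:mult} says that there is multiplicity in the data and that it reaches every player.

A \emph{data-generating process} (DGP) for $\delta$ consists of a type distribution and a distribution of $T$ that satisfy Assumptions \ref{as:density}--\ref{as:mult}. The researcher observes many independent clusters of $k$ games. She thus learns the \emph{$k$-cluster distribution}, which is the joint distribution of $(D_{i,g}:i\in\cI,\ g\leq k)$.

\begin{definition}
Two structures $\delta$ and $\tilde\delta$ are \emph{$k$-distinguishable} if no DGP for $\delta$ has the same $k$-cluster distribution as a DGP for $\tilde\delta$.
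\end{definition}

Let $Y_i\equiv2D_i-1$. For $A\subseteq\cI$ let $\mu_A(t)\equiv E[\prod_{i\in A}Y_i\mid T=t]$, and write $\mu_i$ for $\mu_{\{i\}}$. The $k$-cluster distribution is determined by the numbers
\begin{equation}\label{eq:moments}
E\Big[\prod\nolimits_{g\leq k}\prod\nolimits_{i\in A_g}Y_{i,g}\Big]=E\Big[\prod\nolimits_{g\leq k}\mu_{A_g}(T)\Big],\qquad A_1,\dots,A_k\subseteq\cI .
\end{equation}

\subsection{Overview of the argument in a three-player game}\label{sec:overview}

A player changes her threshold between two equilibria only if some opponent pushes her that way. Call a pair $\{i,j\}$ \emph{satisfied} by $\sigma$ if $(\delta_{ij}+\delta_{ji})\sigma_i\sigma_j>0$, and define the set of \emph{admissible} patterns by
\[
\cS(\delta)\equiv\{\sigma:\text{for every }i\text{ there is }j\text{ with }\delta_{ij}\sigma_i\sigma_j>0\}.
\]

\begin{lemma}\label{lm:pattern}
Let $t,\bar t$ be equilibria and $\Delta\equiv p(t)-p(\bar t)$. If $\Delta_i\neq0$, then $\delta_{ij}\Delta_i\Delta_j>0$ for some $j$. If $\cS(\delta)$ is nonempty, it contains a pattern with $\sigma_i=\sgn\Delta_i$ whenever $\Delta_i\neq0$.
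\end{lemma}

\begin{proof}
Suppose $\Delta_i>0$, so that $t_i<\bar t_i$. If $\delta_{ij}\Delta_j\leq0$ for all $j$, then $U_i(t_i;t)\leq U_i(t_i;\bar t)<0$. This is impossible because $t$ is an equilibrium. The case $\Delta_i<0$ is symmetric.

For the second claim, first set $\sigma_i=\sgn\Delta_i$ where $\Delta_i\neq0$. As long as $\delta_{ij}\neq0$ for some unassigned $i$ and some assigned $j$, set $\sigma_i=\sgn(\delta_{ij})\sigma_j$. The players who remain are affected only by each other. Give them their signs in any fixed member of $\cS(\delta)$.
\end{proof}

By the first claim, Assumption \ref{as:mult} requires $\cS(\delta)\neq\emptyset$. We consider only such structures from now on.

Take three players who all interact. Under complements the only admissible patterns are $(+,+,+)$ and its negative, so any two equilibria are ordered. Under substitutes the admissible patterns are the other six, so no two equilibria are ordered. A researcher who could see the selected equilibria would therefore know the sign at once.

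She sees only the moments in (\ref{eq:moments}), however, and different moments can be driven by different equilibria. Under substitutes, a positive $E[\mu_1\mu_2]$ can come from an equilibrium where $(\mu_1,\mu_2,\mu_3)$ has signs $(+,+,-)$, and a positive $E[\mu_1\mu_3]$ can come from another with signs $(+,-,+)$. We will place the equilibria at widely separated distances from $\mu=0$, so that each moment is dominated by its own equilibrium. All the moments can then be matched exactly, provided that each one separately can be given the same sign under both structures. With two players this proviso fails for $E[\mu_1\mu_2]$. With three it never fails.

\subsection{The required cluster size}

\begin{definition}
A set $J\subseteq\cI$ \emph{separates} $\delta$ and $\tilde\delta$ if $\sigma_J=-\tilde\sigma_J$ for all $\sigma\in\cS(\delta)$ and all $\tilde\sigma\in\cS(\tilde\delta)$.
\end{definition}

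Separation depends only on the signs of the entries. A separating set is nonempty, and it has even size because $\cS(\delta)=-\cS(\delta)$.

Let $\bar T$ and $\bar D$ belong to a second, independent cluster. For $J=\{i_1,\dots,i_{\#J}\}$, conditioning on $(T,\bar T)$ gives
\[
\Psi_J\equiv E\Big[\prod\nolimits_{g\leq\#J}(D_{i_g,g}-\bar D_{i_g,g})\Big]=E\Big[\prod\nolimits_{i\in J}\big(p_i(T)-p_i(\bar T)\big)\Big].
\]
Thus $\Psi_J$ is identified from clusters of size $\#J$, and it can be estimated by a second-order U-statistic with a bounded kernel. For a pair of players, $\Psi_{\{i,j\}}=2C(D_{i,1},D_{j,2})$.

\begin{proposition}\label{pn:parity}
If $\sigma_J$ is constant on $\cS(\delta)$, then in every DGP for $\delta$ the moment $\Psi_J$ is nonzero and has the sign of that constant.
\end{proposition}

\begin{proof}
By Lemma \ref{lm:pattern}, $\prod_{i\in J}(p_i(T)-p_i(\bar T))$ either is zero or has that sign. By Assumptions \ref{as:density} and \ref{as:mult} it is nonzero with positive probability.
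\end{proof}

For the converse we need games with prescribed equilibria. Two things make these hard to build. One joint density must supply the beliefs of all players, and single crossing must hold against every profile of thresholds, including those that are never played.

\begin{lemma}\label{lm:build}
Fix $\delta$, patterns $\sigma^1,\dots,\sigma^M\in\cS(\delta)$, exponents $\theta_1,\dots,\theta_n\in[1,3/2]$ and $\eta\in(0,1)$. Let $\rho_s\equiv\rho^{5^s}$. For every sufficiently small $\rho>0$, and any numbers $z^s_A\in[-1,1]$ indexed by $s\leq M$ and $\#A\geq2$, there is a type distribution with the following properties. It satisfies Assumptions \ref{as:density} and \ref{as:sc}, and its copula density is at least $1-\eta$. The game has finitely many equilibria, and these include $t^1,\dots,t^M$ with
\begin{equation}\label{eq:target}
\mu_i(t^s)=\sigma^s_i\rho_s^{\theta_i},\qquad\mu_A(t^s)=z^s_A\prod\nolimits_{i\in A}\mu_i(t^s)\quad\text{for }\#A\geq2 .
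\end{equation}
\end{lemma}

\begin{proof}
Each $\epsilon_i$ will be an increasing function of a variable $u_i$ that is uniform on $(-1,1)$, and we measure thresholds on the $u$-scale. Constants in $O(\cdot)$ depend only on $n$, $M$ and $\delta$.

\medskip\noindent\emph{Step 1: Three functions.} For every $L\geq2$ there are continuously differentiable, piecewise quadratic functions $a$ and $b$ with
\begin{align*}
&a(x)=x-1\text{ on }[-1,1], && -3\leq a\leq\tfrac1{16},\\
&b(x)=0\text{ for }x\leq\tfrac12,\quad b(x)=(x-\tfrac12)^2\text{ on }[\tfrac12,1], && \phantom{-}0\leq b\leq\tfrac12,
\end{align*}
which vanish outside $[-6L,6L]$, and whose derivatives lie in $[-1/L,1]$ and have total variation at most $4$. To obtain them, let $a'$ fall linearly to zero at $\pm9/8$ and let $b'$ fall linearly to zero at $3/2$. Then append to each derivative negative triangles of depth $1/L$ that bring the function back to zero. Let $c(x)\equiv a(x-1/4)$, which obeys the same bounds as $a$. All three functions are affine on $[-1/2,1/2]$, and
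\[
a(1)=0,\qquad b(1)=\tfrac14,\qquad c(1)=-\tfrac14,\qquad a'(1)=b'(1)=1 .
\]

\noindent\emph{Step 2: The copula.} Put
\[
r^s_i\equiv\rho_s^{\theta_i},\qquad t^s_i\equiv-\sigma^s_ir^s_i,\qquad\kappa_s\equiv\rho_s^{-2/3},\qquad L_s\equiv\rho_s^{-3/4}.
\]
For $s>m$ we have $r^m_i/r^s_i\geq\rho_s^{-4/5}$. Hence, for small $\rho$,
\begin{equation}\label{eq:scales}
|t^m_i/t^s_i|<\tfrac12\quad\text{if }s<m,\qquad|t^m_i/t^s_i|>6L_s\quad\text{if }s>m .
\end{equation}
A \emph{term of scale $s$ on $A$}, where $\#A\geq2$, is a function $\lambda\prod_{i\in A}\phi_i'(u_i/t^s_i)$. Here $\lambda\geq0$, each $\phi_i$ is one of $a,b,c$ with $L=L_s$, and at least one $\phi_i$ is $b$. Let $f$ be $1$ plus the following terms, for every $s\leq M$.
\begin{itemize}
\item \emph{Strategic terms.} For each pair $\{i,j\}$ satisfied by $\sigma^s$, take the two terms with $\lambda=\kappa_s$ and $(\phi_i,\phi_j)$ equal to $(a,b)$ and to $(b,a)$.
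\item \emph{Correction terms.} Define $\zeta^s_A$ recursively by $1+\sum_{B\subseteq A,\,\#B\geq2}\zeta^s_B=z^s_A$. For each $A$ take one term with $\lambda\prod_{i\in A}\phi_i(1)=\zeta^s_A$. Its functions all equal $b$, except that one equals $c$ if $\zeta^s_A<0$. Its coefficient is $\lambda=O(1)$.
\end{itemize}
A product of numbers in $[-1/L_s,1]$ is at least $-1/L_s$, so each term is at least $-O(\rho_s^{1/12})$. Thus $f\geq1-\eta$ for small $\rho$. Each factor is supported in $|u_i|\leq6\rho_s^{1/4}<1$ and integrates to zero. So $f$ is a bounded density with respect to the uniform distribution on $(-1,1)^n$, and its marginals are uniform. Its marginal on $(u_i,u_j)$ involves only the terms on $\{i,j\}$.

\medskip\noindent\emph{Step 3: The distribution of actions.} For any threshold $v_i$,
\[
\tfrac12\int_{-1}^1\sgn(u-v_i)\,du=-v_i,\qquad\tfrac12\int_{-1}^1\phi_i'(u/t^s_i)\sgn(u-v_i)\,du=-t^s_i\phi_i(v_i/t^s_i).
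\]
So a term of scale $s$ on $B$ contributes nothing to $\mu_A(v)$ unless $B\subseteq A$, and in that case it contributes
\[
\lambda\prod\nolimits_{i\in B}\big[-t^s_i\phi_i(v_i/t^s_i)\big]\prod\nolimits_{i\in A\setminus B}(-v_i).
\]
Take $v=t^m$. By (\ref{eq:scales}), terms with $s>m$ are evaluated outside their support, and terms with $s<m$ contain a vanishing factor $b$. Strategic terms of scale $m$ contribute zero because $a(1)=0$. What remains is $\mu_A(t^m)=(1+\sum_B\zeta^m_B)\prod_{i\in A}(-t^m_i)$, which is (\ref{eq:target}).

\medskip\noindent\emph{Step 4: Incentives.} Let $\epsilon_i\equiv(Q_i(u_i)-\sum_j\delta_{ij})/2$, with $Q_i$ still to be chosen. Integrating the bivariate marginals shows that the interim payoff at $u_i=u$ against thresholds $v$ satisfies
\begin{equation}\label{eq:payoff}
2U_i(u;v)=Q_i(u)-\sum\nolimits_j\delta_{ij}v_j-\sum\nolimits_sR^s_i(u,v).
\end{equation}
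Here $R^s_i$ is the sum of $\delta_{ij}\lambda t^s_j\phi_i'(x)\phi_j(y_j)$ over all $j$ and all terms of scale $s$ on $\{i,j\}$, with $x\equiv u/t^s_i$ and $y_j\equiv v_j/t^s_j$.

Let $h^s_{ij}\equiv\kappa_s|\delta_{ij}|r^s_j$ if $\sigma^s$ satisfies $\{i,j\}$, and $h^s_{ij}\equiv0$ otherwise. On a satisfied pair $\delta_{ij}t^s_it^s_j\geq0$, because $\delta_{ij}\delta_{ji}\geq0$. The strategic part of $R^s_i$ is therefore
\begin{equation}\label{eq:strategic}
\sgn(t^s_i)\sum\nolimits_jh^s_{ij}\big[a'(x)b(y_j)+b'(x)a(y_j)\big].
\end{equation}
Let $H^s_i\equiv\sum_jh^s_{ij}$. Then $H^s_i=O(\rho_s^{1/3})$. Since $\sigma^s$ is admissible, $H^s_i$ is at least a positive constant times $\rho_s^{5/6}$. In particular $\rho_s=o(H^s_i)$.

Now set $v=t^m$ and $u=t^m_i$. By (\ref{eq:scales}), $R^s_i=0$ for $s\neq m$, as in Step 3. For $s=m$, the bracket in (\ref{eq:strategic}) equals $1/4$ and the correction terms contribute $O(\rho_m)$. So player $i$ is indifferent at her threshold exactly when $Q_i(t^m_i)=q^m_i$, for a number
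\begin{equation}\label{eq:indiff}
q^m_i=\sgn(t^m_i)H^m_i/4+O(\rho_m).
\end{equation}

We must reconcile (\ref{eq:indiff}) with single crossing. For every $v$ and almost every $u$, the derivative $\partial R^s_i/\partial u$ is at most the nonnegative step function
\[
K^s_i(u)\equiv\frac{H^s_i}{r^s_i}\sup_{y\in\mathbb{R}}\big[a''(x)b(y)+b''(x)a(y)\big]+\frac{K_0\rho_s}{r^s_i}\big(|b''(x)|+|c''(x)|\big),
\]
for a suitable constant $K_0$. This function vanishes for $|x|<1/2$, and its total integral is $O(\rho_s^{1/3})$. For $x\in(0,1)$ we have $a''(x)=0$ and $b''(x)\geq0$. Since $a\leq1/16$ and $\int_0^1b''=1$, the integral of $K^s_i$ over the interval between $0$ and $t^s_i$ is at most $H^s_i/16+O(\rho_s)$.

Let $K_i\equiv\sum_sK^s_i$, and prescribe $Q_i(0)=0$ and $Q_i(t^m_i)=q^m_i$. Consider a gap between consecutive points of $\{0,t^1_i,\dots,t^M_i\}$, and let $t^m_i$ be its endpoint farther from zero. The other endpoint is $0$ or some $t^s_i$ with $s>m$, and $\rho_s^{1/3}\leq\rho_m$ for all such $s$. By (\ref{eq:indiff}), the prescribed increase of $Q_i$ over the gap is $H^m_i/4+O(\rho_m)$. Scales $s<m$ contribute nothing to $K_i$ on the gap, so the integral of $K_i$ over it is at most $H^m_i/16+O(\rho_m)$.

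For small $\rho$ the increase exceeds the integral. We can therefore meet the prescribed values by letting $Q_i'$ equal $K_i$ plus a positive constant on each gap. On the two outer intervals let $Q_i'=K_i+(1-|u|)^{-2}$. Then $Q_i$ maps $(-1,1)$ onto $\mathbb{R}$ with slope bounded away from zero, which gives Assumption \ref{as:density}. By (\ref{eq:payoff}), $U_i(\cdot\,;v)$ is continuous and strictly increasing for every $v$. Hence Assumption \ref{as:sc} holds, and the equilibria are the solutions of $U_i(v_i;v)=0$, $i\in\cI$. These include every $t^m$.

\medskip\noindent\emph{Step 5: Finitely many equilibria.} Let $\chi_i(u)\equiv\prod_s(u-t^s_i)$. Adding $\omega_i\chi_i$ to $Q_i$ preserves all the properties above if $\omega\in\mathbb{R}^n$ is small. Classify the equilibria $v$ of the perturbed game by the set $W$ of players with $\chi_i(v_i)\neq0$ and by the values of $v_i$ outside $W$. There are finitely many classes. Each lies in the fiber over $(\omega_i)_{i\in W}$ of the map
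\[
(v_i)_{i\in W}\mapsto\big(-2U_i(v_i;v)/\chi_i(v_i)\big)_{i\in W},
\]
where $U_i$ is the unperturbed payoff. This map is piecewise rational, hence semialgebraic. A semialgebraic map from a subset of $\mathbb{R}^d$ to $\mathbb{R}^d$ has finite fibers over almost every point, by Hardt's triviality theorem \citep[Section 9.3]{BCR}. So almost every small $\omega$ leaves finitely many equilibria.
\end{proof}

We can now prove the main result.

\begin{proposition}\label{pn:main}
Let $k\geq1$. Two structures $\delta$ and $\tilde\delta$ are $k$-distinguishable if and only if some set of at most $k$ players separates them. If no set of any size separates them, then the two DGPs with the same $k$-cluster distribution can be chosen so that actions are mutually independent within every selected equilibrium.
\end{proposition}

\begin{proof}
If $J$ separates the structures, then $\Psi_J$ has opposite signs under them by Proposition \ref{pn:parity}. This proves sufficiency.

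Suppose no set of at most $k$ players separates them. Choose numbers $\theta_A$, indexed by the nonempty $A\subseteq\cI$, that are linearly independent over the rationals, with $\theta_{\{i\}}\in[1,3/2]$ and $\theta_A\geq2n$ for $\#A\geq2$. Give the monomial $\prod_Ax_A^{\alpha_A}$ the weight $\sum_A\theta_A\alpha_A$. Distinct monomials have distinct weights. List those of degree at most $k$ as $P_1,\dots,P_M$, with weights $e_1>\dots>e_M=0$. By (\ref{eq:moments}), it is enough to match $E[P_\ell(\mu(T))]$ for every $\ell$.

For each $\ell$ we first choose sign vectors $\tau^\ell=(\tau^\ell_A)$ and $\tilde\tau^\ell=(\tilde\tau^\ell_A)$ such that
\begin{equation}\label{eq:signs}
(\tau^\ell_{\{i\}})_{i\in\cI}\in\cS(\delta),\qquad(\tilde\tau^\ell_{\{i\}})_{i\in\cI}\in\cS(\tilde\delta),\qquad P_\ell(\tau^\ell)=P_\ell(\tilde\tau^\ell).
\end{equation}
If some $x_A$ with $\#A\geq2$ has an odd exponent in $P_\ell$, this is possible because the sign $\tau^\ell_A$ is unrestricted. Otherwise $P_\ell(\tau)=\prod_{i\in J}\tau_{\{i\}}$, where $J$ is the set of players whose variables have odd exponents. Then $\#J\leq k$, so $J$ does not separate, and (\ref{eq:signs}) can again be met.

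By Lemma \ref{lm:build}, for small $\rho$ there is a game with structure $\delta$ and equilibria $t^1,\dots,t^M$ such that $\mu_A(t^s)=\tau^s_A\rho_s^{\theta_A}$ for all nonempty $A$. The required $z^s_A$ lie in $[-1,1]$ because $\theta_A\geq\sum_{i\in A}\theta_{\{i\}}$. In this game $P_\ell(\mu(t^s))=P_\ell(\tau^s)\rho_s^{e_\ell}$. With the same $\rho$ there is an analogous game for $\tilde\delta$ and $\tilde\tau$.

It remains to choose the selection probabilities. Let $\beta_1\equiv1$ and $\beta_{s+1}\equiv\beta_s(\rho_s/\rho_{s+1})^{(e_s+e_{s+1})/2}$. Then
\[
\frac{\beta_{s+1}\rho_{s+1}^{e_\ell}}{\beta_s\rho_s^{e_\ell}}=\Big(\frac{\rho_{s+1}}{\rho_s}\Big)^{e_\ell-(e_s+e_{s+1})/2}.
\]
As $\rho\to0$, this ratio tends to zero if $s\geq\ell$ and to infinity if $s<\ell$. Hence the $M$-by-$M$ matrix $Z$ with entries
\[
Z_{\ell s}\equiv\frac{P_\ell(\tau^s)\beta_s\rho_s^{e_\ell}}{P_\ell(\tau^\ell)\beta_\ell\rho_\ell^{e_\ell}}
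\]
tends to the identity. For small $\rho$, the solution of $Zy=(1,\dots,1)^{\top}$ is therefore strictly positive. Select $t^s$ with probability $\beta_sy_s/\beta_M$. The last row of the system says that these probabilities sum to one, and row $\ell$ says that
\[
E[P_\ell(\mu(T))]=P_\ell(\tau^\ell)\beta_\ell\rho_\ell^{e_\ell}/\beta_M .
\]
The same construction for $\tilde\delta$ gives the same value, by (\ref{eq:signs}). Assumption \ref{as:mult} holds in both DGPs, since $M\geq2$ and the numbers $|\mu_i(t^s)|$ are distinct across $s$.

For the last claim, take $z^s_A=1$, which makes the actions independent in each $t^s$. The numbers in (\ref{eq:moments}) are then expectations of monomials in $\mu_1,\dots,\mu_n$ of degree at most $k$ in each variable. Repeat the argument with these $(k+1)^n$ monomials. Condition (\ref{eq:signs}) can be met for all of them because no set separates.
\end{proof}

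The proof works for any given magnitudes of $\delta$ and $\tilde\delta$, so knowing the magnitudes does not help. Nor does it help to know that types are drawn independently with probability $1-\eta$, since both copula densities are at least $1-\eta$.

The number of equilibria in the construction grows with $k$, and some of them are selected very rarely. The next result shows when a growing number is unavoidable.

\begin{proposition}\label{pn:infinite}
If $\cS(\delta)\cap\cS(\tilde\delta)\neq\emptyset$, there are DGPs for $\delta$ and $\tilde\delta$, each selecting two equilibria, whose $k$-cluster distributions agree for every $k$. If $\cS(\delta)\cap\cS(\tilde\delta)=\emptyset$, a DGP for $\delta$ that selects $M$ equilibria differs from every DGP for $\tilde\delta$ once $k\geq2M$.
\end{proposition}

\begin{proof}
For the first claim, apply Lemma \ref{lm:build} to both structures with $M=2$, a common pattern $\sigma^1=\sigma^2$, and the same $\theta$, $\rho$ and $z$. Select the two equilibria with equal probability.

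For the second, let $p^1,\dots,p^M$ be the vectors of choice probabilities in the DGP for $\delta$. The moment $E\prod_s\|p(T)-p^s\|^2$ has degree $2M$, so it is identified by (\ref{eq:moments}), and it equals zero. A matching DGP for $\tilde\delta$ must then have $p(T)\in\{p^1,\dots,p^M\}$. By Assumption \ref{as:mult} and Lemma \ref{lm:pattern}, the signs of some difference $p^s-p^m$ form a pattern admissible for both structures. This is a contradiction.
\end{proof}

\subsection{Relation to literature}

The closest results are those of \citet{dPT2012} for independent types and Proposition 1 of \citet{dPT2020} for two players. The device of taking each player's action from a different game is due to the latter paper, whose two-player result also allows the selections in adjacent games to be merely positively associated. \citet{WanXu}, \citet{LVX} and \citet{AM} identify payoffs in games with correlated types or common unobservables. Their arguments use excluded covariates, while ours holds all covariates fixed.

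Several ingredients have counterparts elsewhere. The first claim of Lemma \ref{lm:pattern} is analogous to the sign-consistency rule for steady states of biological networks in \citet{Siegel}. The bound $2M$ in Proposition \ref{pn:infinite} is the known bound for finite mixtures with grouped observations in \citet{VS}. Describing moments by their dominant atoms is the idea behind the tropicalization of moment cones in \citet{BRSVY}, and \citet{CRZ} match moments on rapidly separated supports in a different problem. To our knowledge, the parity criterion and the construction of games in Lemma \ref{lm:build} are new.

\subsection{Examples}

\noindent\textbf{Example 1.} (Three players.) Compare complements and substitutes as in Section \ref{sec:overview}. Any two players can move together under both, so no set separates and no finite $k$ distinguishes the two structures. Under complements all three covariances $C(D_{i,1},D_{j,2})$, $i<j$, are strictly positive by Proposition \ref{pn:parity}. By Proposition \ref{pn:main} they can all be strictly positive under substitutes too. This applies to the interaction coefficients $-0.95$, $-3.1$ and $-3.25$ in the three-player design of \citet{dPT2020}. The negative covariances reported there thus depend on the type distribution and the selection used in that design.\medskip

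\noindent\textbf{Example 2.} (Four games are needed.) Four players all interact, and players 2, 3 and 4 are known to be complements. Under $\delta$ player 1 is a complement to each of them, and under $\tilde\delta$ she is a substitute for each. Then $\cS(\delta)$ consists of the patterns with an even number of minus signs, and $\cS(\tilde\delta)$ of those with an odd number. Only $\cI$ separates. The sign of $\Psi_{\cI}$ settles the question, and no procedure based on pairs or triples can.\medskip

\noindent\textbf{Example 3.} (Every even size occurs.) Place an even number $n\geq4$ of players on a circle. Under $\delta$ the only links are $\{1,2\},\{3,4\},\dots,\{n-1,n\}$, all mutual and positive. Under $\tilde\delta$ they are $\{2,3\},\dots,\{n,1\}$, all mutual, with only the last one negative. For either structure, $\sigma_J$ is constant exactly when $J$ is a union of its links. The only nonempty set with this property under both is $\cI$, and it separates. The required cluster size is $n$.

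\section{When Pairs of Games Are Enough}

\subsection{Known networks}

The two structures in Example 3 disagree about who interacts with whom. Suppose instead that a connected undirected graph $G$ is known, and that $\delta_{ij}\neq0$ exactly when $i$ and $j$ are linked in $G$. Let $N(i)$ be the set of neighbors of $i$. A \emph{leaf} is a player with one neighbor.

\begin{proposition}\label{pn:network}
(i) Suppose $n\neq4$. If two structures on $G$ are $k$-distinguishable for some $k$, then there are players $i,j$ such that $C(D_{i,1},D_{j,2})$ is always positive under one structure and always negative under the other.

(ii) For any $n\geq2$, a structure on $G$ whose links are all positive and one whose links are all negative are $k$-distinguishable for some $k$ if and only if $G$ has a leaf.
\end{proposition}

\begin{proof}
Call $J$ \emph{rigid} for $\delta$ if $\sigma_J$ is constant on $\cS(\delta)$. Rigid sets are closed under symmetric difference, and their constants multiply. A leaf and its neighbor form a rigid pair. Call two linked players \emph{twins} if each has just one other neighbor and it is the same player. Twins are \emph{balanced} if the three links of this triangle have a positive product. Balanced twins also form a rigid pair. Indeed, if their link were not satisfied, the other two would have to be, and the product would be negative.

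In a graph without isolated players, any collection of vertex-disjoint links extends to a spanning forest without isolated players in which these links lie in different trees. To see this, attach the uncovered players to a neighbor one at a time. All links of a forest can be satisfied, with one free sign for each tree. This gives two facts about a rigid set $J$.
\begin{itemize}
\item[(F1)] If $W$ is connected, $\#W\geq2$, and $G-W$ has no isolated player, then $\#(J\cap W)$ is even. Otherwise, take a forest in which $W$ spans one tree. Reversing the signs on $W$ would change $\sigma_J$.
\item[(F2)] If $i\in J$ and $G-i$ has no isolated player, then in every pattern admissible for $G-i$ the numbers $\delta_{ij}\sigma_j$, $j\in N(i)$, have the same sign. Otherwise both values of $\sigma_i$ would give admissible patterns. In particular, for distinct $j,l\in N(i)$, one cannot choose distinct members of $N(j)\setminus\{i,l\}$ and $N(l)\setminus\{i,j\}$, since $j$ and $l$ could then be put in different trees.
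\end{itemize}

Let $n\geq5$ and let $J$ be rigid. For each leaf in $J$, take the symmetric difference with the pair formed by that leaf and its neighbor. The resulting rigid set $J_0$ contains no leaf. It contains no neighbor of a leaf either, by (F1) applied to that player together with all her leaves. We claim that $J_0$ is a disjoint union of pairs of balanced twins.

Take $i\in J_0$ and distinct $j,l\in N(i)$. By (F2), either $N(j)\setminus\{i,l\}$ and $N(l)\setminus\{i,j\}$ equal the same singleton $\{h\}$, or one of them is empty. In the first case, (F1) with $W=\{i,j\}$ gives $j\in J_0$. Now apply (F2) to $j$ and her neighbors $i$ and $h$. The sets $N(i)\setminus\{j,h\}$ and $N(h)\setminus\{j,i\}$ both contain $l$, so both equal $\{l\}$. Then $\{i,j,l,h\}$ is all of $G$, which contradicts $n\geq5$.

So the second case always applies. Since $i$ has no leaf as a neighbor, any two of her neighbors are linked and one of them has degree two. This rules out a third neighbor. Hence, after relabeling, $N(i)=\{j,l\}$ and $N(j)=\{i,l\}$, while $l$ has a further neighbor. By (F1), $j\in J_0$. In $G-i$ the link between $j$ and $l$ must be satisfied, so (F2) gives $\delta_{ij}\delta_{il}\delta_{jl}>0$. This proves the claim.

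For (i), Proposition \ref{pn:main} provides a separating set $J$, which is rigid for both structures. If $n\leq3$ it is a pair. If $n\geq5$, the decomposition above depends only on $G$ and $J$, and it expresses $J$ as a symmetric difference of pairs that are rigid for both structures. The constants multiply, so one of these pairs separates. Proposition \ref{pn:parity} completes the argument.

For (ii), a leaf and its neighbor form a separating pair. Suppose there is no leaf. If $n\geq5$, the negative structure has no balanced twins and hence no nonempty rigid set. If $n=4$, then $G$ contains a cycle through all four players, and the pattern $(+,+,-,-)$ along it is admissible for both structures. The case $n=3$ is Example 1.
\end{proof}

Example 2 shows that the exception $n=4$ in part (i) is needed.

\subsection{Extension: bounded dependence between types}

Part (ii) is discouraging for the leading specification, in which $\delta_{ij}=\delta_i$ for all $j\neq i$ and the $\delta_i$ share an unknown sign. With independent types this sign is identified, by \citet{dPT2012}. We now find how much dependence can be allowed.

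\begin{assumption}\label{as:bound}
For some $w>0$, the copula densities of all pairs $(\epsilon_i,\epsilon_j)$ take values in $[w,\Lambda w]$.
\end{assumption}

Here $\Lambda\geq1$ is known, and $\Lambda=1$ means pairwise independence. Define $\Lambda_n>0$ by
\[
\Lambda_n^{-2}\equiv\Big(1-\frac1{\lfloor n/2\rfloor}\Big)\Big(1-\frac1{\lceil n/2\rceil}\Big),
\]
which agrees with the formulas in the introduction.

\begin{proposition}\label{pn:bound}
Let $n\geq5$ and $\delta_{ij}=\delta_i$ for $j\neq i$, where the $\delta_i$ are all positive or all negative. Suppose Assumptions \ref{as:density}--\ref{as:bound} hold.

(i) If $\Lambda\leq\Lambda_n$, then $\sum_{i\neq j}C(D_{i,1},D_{j,2})$ is nonzero and has the sign of the $\delta_i$.

(ii) If $\Lambda>\Lambda_n$, then any such positive structure and any such negative structure have DGPs whose $k$-cluster distributions agree for every $k$. Each DGP selects two equilibria, and the one with substitutes has independent types.
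\end{proposition}

\begin{proof}
(i) The sum of covariances equals $\frac12E\sum_{i\neq j}\Delta_i\Delta_j$, where $\Delta\equiv p(T)-p(\bar T)$. So it is enough to sign $\sum_{i\neq j}\Delta_i\Delta_j$ for two distinct equilibria $t,\bar t$. For types between $t_i$ and $\bar t_i$, the difference $U_i(\cdot\,;t)-U_i(\cdot\,;\bar t)$ has the sign of $\Delta_i$. Integrating over these types gives
\begin{equation}\label{eq:rp}
\delta_i\Delta_i\sum\nolimits_{j\neq i}w_{ij}\Delta_j>0\qquad\text{whenever }\Delta_i\neq0 .
\end{equation}
Here $w_{ij}\in[w,\Lambda w]$ is the average copula density on the rectangle between the two pairs of thresholds. Let the positive entries of $\Delta$ number $n_+$ and sum to $X_+$. Let the negative entries number $n_-$ and sum to $-X_-$.

Consider complements, and suppose $n_+,n_-\geq1$. Applying (\ref{eq:rp}) to the largest entry and to the smallest entry gives
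\[
\Lambda(1-1/n_+)X_+>X_-,\qquad\Lambda(1-1/n_-)X_->X_+ .
\]
Hence $\Lambda^2(1-1/n_+)(1-1/n_-)>1$. But $(1-1/n_+)(1-1/n_-)\leq\Lambda_n^{-2}$ because $n_++n_-\leq n$, a contradiction. So the nonzero entries share a sign. There are at least two of them by (\ref{eq:rp}), and thus $\sum_{i\neq j}\Delta_i\Delta_j>0$.

Now consider substitutes. By (\ref{eq:rp}), $n_+,n_-\geq1$. After exchanging $t$ and $\bar t$ if necessary and rescaling $\Delta$, we may assume $X_+=1\geq X_-$. Applying (\ref{eq:rp}) to the smallest positive entry gives $X_->x\equiv(1-1/n_+)/\Lambda_n$. By the Cauchy--Schwarz inequality,
\[
\sum\nolimits_{i\neq j}\Delta_i\Delta_j=(1-X_-)^2-\sum\nolimits_i\Delta_i^2<(1-x)^2-\frac1{n_+}-\frac{x^2}{n_-}\equiv\Gamma .
\]
It remains to show that $\Gamma\leq0$. If $n_-=1$, then $\Gamma=(1-1/n_+)(1-2/\Lambda_n)\leq0$. If $n_-\geq2$, then $n_+\leq n-2$. It is enough that $\Lambda_n\leq1+n_+^{-1/2}$, for then $1-x\leq n_+^{-1/2}$. This holds when $n_+=1$. It also holds for all $n\geq6$, because then $\Lambda_n\leq1+(n-2)^{-1/2}$. (The last inequality is immediate for even $n$ and for $n=7$, and follows from $\Lambda_n\leq1+2/(n-3)$ for odd $n\geq9$.) The remaining cases are $n=5$ with $n_+=2$ or $n_+=3$. There $\Gamma$ is at most $\frac59-\frac1{\sqrt3}$ or $\frac43(\frac59-\frac1{\sqrt3})$ respectively, and both numbers are negative.

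\medskip
(ii) We use the $u$-scale of Lemma \ref{lm:build}. Split the players into two groups of sizes $n_+=\lfloor n/2\rfloor$ and $n_-=\lceil n/2\rceil$, and write $i\sim j$ for distinct players in the same group. For small $r>0$, let $t_i\equiv\pm r/\sqrt{n_\pm(n_\pm-1)}$ in the two groups. For every $i$, the thresholds in the other group then sum to $-\Lambda_n\sum_{j\sim i}t_j$.

Let $\gamma=0$ for substitutes, and choose $\gamma$ with $\Lambda_n<1+\gamma<\Lambda$ for complements. Take continuously differentiable, piecewise quadratic functions $\psi$ and $\nu$ as follows. The function $\psi$ has compact support, $\psi(x)=x$ on $[-1,1]$, and $-1/L\leq\psi'\leq1$. The function $\nu$ equals $1$ on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. Define
\[
f(u)\equiv1+\gamma\sum_{i<j,\ i\sim j}\big[\psi'(u_i/r)\psi'(u_j/r)-t_it_j\nu'(u_i)\nu'(u_j)\big].
\]
For large $L$ and then small $r$, this is a positive density with uniform marginals. Its bivariate marginals lie between $1-\gamma/L-O(r^2)$ and $1+\gamma+O(r^2)$, so Assumption \ref{as:bound} holds.

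As in Step 3, the bracket for $\{i,j\}$ contributes to each $\mu_A(v)$ a multiple of $r^2\psi(v_i/r)\psi(v_j/r)-t_it_j\nu(v_i)\nu(v_j)$. This is zero at $v=\pm t$. So the distribution of actions at $\pm t$ does not depend on $\gamma$.

With $\epsilon_i$ defined from $Q_i$ as in Step 4, we have for $|u|\leq r$
\[
2U_i(u;v)=Q_i(u)-\delta_i\sum\nolimits_{j\neq i}v_j-\delta_i\gamma r\sum\nolimits_{j\sim i}\psi(v_j/r).
\]
At $v=\pm t$ this equals $Q_i(u)\mp q_i$, where $q_i\equiv\delta_i(1+\gamma-\Lambda_n)\sum_{j\sim i}t_j$. In both games $q_i$ has the sign of $t_i$. Let $Q_i(u)=q_iu/t_i$ on $[-r,r]$. Elsewhere let $Q_i'$ be $(1-|u|)^{-2}$ plus a constant large enough to make $U_i(\cdot\,;v)$ strictly increasing for all $v$. Then Assumptions \ref{as:density} and \ref{as:sc} hold, and $t$ and $-t$ are equilibria of both games. The perturbation in Step 5 makes both equilibrium sets finite. Select $t$ and $-t$ with equal probability.
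\end{proof}

Part (i) uses the bound only on the rectangles between selected thresholds. It therefore also applies to copulas that are unbounded in the tails, such as the Gaussian, when the bound holds on those rectangles.

\subsection{A numerical example}

Let six players form two groups of three. In one equilibrium the first group chooses action $1$ with probability $\frac12+d$ and the second with probability $\frac12-d$, for a small $d>0$. In the other equilibrium the roles are reversed, and the two are equally likely. The cross-game covariance is $d^2$ for the 12 ordered pairs within a group and $-d^2$ for the 18 ordered pairs across groups. The sum is $-6d^2$, which points to substitutes.

With independent types this conclusion is correct. Whenever a player becomes more active, two of her opponents do too and three become less active, so she faces less activity in total. Now suppose that the copula density near the thresholds is $1.6$ within a group and $1$ across groups. The net change that she expects is then proportional to $1.6\times2-3>0$, and the same data come from complements. The dividing value is $\Lambda_6=1.5$. Table 1 shows that the tolerable dependence shrinks as players are added.

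\begin{center}
Table 1. Largest density ratio at which the sign is identified\medskip

\begin{tabular}{c|cccccc}
\hline
$n$ & 5 & 6 & 7 & 10 & 20 & 50\\ \hline
$\Lambda_n$ & 1.732 & 1.500 & 1.414 & 1.250 & 1.111 & 1.042\\ \hline
\end{tabular}
\end{center}

\section{Concluding Remarks}

When the dependence between types is unrestricted, clusters of $k$ adjacent games distinguish two sign structures exactly when one of the moments $\Psi_J$ with $\#J\leq k$ does. The two-player covariance is the first of these moments, and on a known connected network of five or more players it is the only one needed. For three or more players who all interact, none of them tells complements from substitutes. A bound on the dependence between types restores identification for five or more players, and we have found the weakest bound on density ratios that does so.

Two questions remain open. We have not determined the best such bound for three or four players. Our constructions also do not impose affiliation on the types, and we do not know whether affiliation would lower the required cluster size.

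\end{document}
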